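# Time-Warped Mirror Flows with Singular Geometry: Convergence Outside a Single Orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a reparameterized linear model often acts on the original variable as a time-warped mirror flow that is singular at a point $b$. Vega, Molinari, Rosasco and Villa proved that such a flow converges to a minimizer of a convex loss, with loss gap $O(1/t)$, if it starts below the level of $b$ and a Bregman divergence is coercive. We remove the first hypothesis and prove that the second is necessary. Without the first, every trajectory still converges, and their conclusions hold unless the limit is $b$. If the mirror function is differentiable at $b$, the initializations attracted to $b$ form exactly one orbit in two situations: for every loss, under a condition that is automatic for radial and homogeneous mirror functions, and for almost every linear perturbation of the loss, under a weak growth condition. We also treat larger singular sets. For radial geometries we obtain a complete classification, which separates exponential from polynomial weight normalization.

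## 1 Introduction

A linear model with coefficients $\beta\in\mathbb R^p$ is often fitted through a parameterization $\beta=q(\theta)$, by running a gradient method on $\theta\mapsto\mathcal L(q(\theta))$. This objective is usually nonconvex even when the loss $\mathcal L$ is convex. For several choices of $q$, however, gradient flow in $\theta$ moves $\beta$ along a generalized mirror flow

$$\nabla^2F(\beta)\,\dot\beta=-G(\beta)\nabla\mathcal L(\beta),\qquad \beta(0)=\beta_0. \tag{GMF}$$

Here $F$ is strictly convex and the scalar $G>0$ warps time. What remains of the nonconvexity is a point $b$ where $F$ and $G$ are singular.

Write $\mathcal S=\operatorname{argmin}\mathcal L$, $\mathcal L^*=\inf\mathcal L$, and $D_F(z,\beta)=F(z)-F(\beta)-\langle\nabla F(\beta),z-\beta\rangle$. Vega, Molinari, Rosasco and Villa [17, Theorems 2.5 and 2.6] prove global existence for (GMF), an $O(1/t)$ rate, convergence to a minimizer, and a variational formula for the limit. Besides regularity away from $b$, they assume

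- **(A2)** $\mathcal L(\beta_0)<\mathcal L(b)$;
- **(A4)** $D_F(z,\cdot)$ is coercive for some $z\in\mathcal S$.

Condition (A2) confines the flow to a region free of singularities. It forces $\beta_0$ into an open half-space whose boundary contains $b$, so any initialization law symmetric about $b$ violates it with probability at least $1/2$. This leaves two questions.

- Which initializations are actually attracted to the singularity?
- Is coercivity needed for convergence, or only for its proof?

**Example 1.1 (Linear network of depth 2).** For $\beta=Ww$ with balanced initialization, $F(\beta)=\frac23\|\beta\|^{3/2}$, $G(\beta)=\|\beta\|^{1/2}$ and $b=0$ [4, 17]. Take $\mathcal L(\beta)=\frac12\|\beta-z\|^2$ with $z\neq0$. Then (A2) allows only the ball $B(z,\|z\|)$. Yet the flow converges to $z$ from every point outside the ray $\{-tz:t\ge0\}$ (see [9] or Corollary 3.1).

We show that this behavior is general. Our contributions are the following.

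- **No initialization hypothesis.** The conclusions of [17] hold for every $\beta_0$ not attracted to $b$ (Theorem 2.2). Our main result, Theorem 2.4, gives conditions on $F$ under which the attracted set is a single orbit. This is optimal, since the set is never empty.
- **Larger singular sets.** Under a condition on the Hessian, almost every trajectory avoids non-optimal singular points whenever the dual image of the singular set is $\mathcal H^{p-1}$-null (Theorem 2.7).
- **Coercivity is necessary.** For *every* $F$ in the setting of [17] that violates (A4), some smooth convex loss with a minimizer has an unbounded trajectory (Theorem 2.8).
- **Classification.** For $F=f(\|\cdot\|)$, all trajectories converge and almost all minimize, for every loss, if and only if $f'(0^+)=0$ and $rf'(r)-f(r)\to\infty$ (Theorem 4.1).

Section 2 states the general results. Sections 3–5 apply them to linear networks and weight normalization, and Section 6 lists open questions. The appendices contain preliminaries, counterexamples and the longer proofs.

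### 1.1 Related work

**Mirror flows.** The closest work is [17]. Smooth Hessian flows are studied in [2]. For nonsmooth $F$, the flow in the dual variable is well posed if $F$ is strongly convex [3] or the loss is quadratic [7]. We assume neither. The size of the attracted set is governed by *backward* uniqueness, which is immediate for strongly convex $F$ but can fail for a quadratic loss (Example B.1). The dual Lyapunov function behind Theorem 2.2 is classical [15].

**Coercivity.** For Legendre functions, the equivalence between coercivity and openness of $\operatorname{dom}F^*$ is due to Bauschke and Borwein [6]. Bolte and Pauwels [8] construct a particular mirror function on a square for which mirror descent does not converge. Theorem 2.8 instead concerns escape to infinity and applies to every non-coercive geometry considered here. Its proof uses the fact that projecting onto slowly rotating cones loses distance only to second order, as in Hundal's example [12].

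**Linear networks and weight normalization.** For square loss, depth-two networks converge to a global minimizer from almost every initialization [5]. With whitened data and a one-neuron layer, all balanced initializations are classified in [9]. Standard weight normalization for least squares is analyzed in [18], and its exponential variant for classification in [13].

**Non-Lipschitz differential equations.** We adapt Nagumo's uniqueness argument [14], Aizenman's volume argument for avoidance of small sets [1], and the idea of controlling trajectories by local averages of the derivative of the field, from Crippa and De Lellis [10]. Lemma C.2 is similar in spirit to Davie's theorem [11], with a constant drift in place of Brownian noise.

## 2 Global existence and asymptotic analysis

Throughout, $p\ge2$ and the following assumption is in force.

**Assumption 2.1.** Let $\Sigma\subsetneq\mathbb R^p$ be closed and $\Omega=\mathbb R^p\setminus\Sigma$.

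- **H1.** $\mathcal L:\mathbb R^p\to\mathbb R$ is convex with locally Lipschitz gradient. We call any such function a *loss*.
- **H2.** $F:\mathbb R^p\to\mathbb R$ is strictly convex, and is twice differentiable on $\Omega$ with invertible Hessian. The maps $K=[\nabla^2F]^{-1}$ and $G>0$ are locally Lipschitz on $\Omega$.

The setting of [17] satisfies this with $\Sigma=\{b\}$. For $\beta_0\in\Omega$, the *trajectory* is the unique maximal solution $\beta:[0,T)\to\Omega$ of (GMF). An *orbit* is the image of a solution in $\Omega$ that is maximal in both time directions. In particular, an orbit is Lebesgue null. The *exceptional set* is

$$\mathcal E=\{\beta_0\in\Omega:\ \beta(t)\text{ converges to a point of }\Sigma\setminus\mathcal S\text{ as }t\uparrow T\}.$$

We use coercivity in the form

$$\operatorname{dom}F^*\text{ is open}. \tag{C}$$

When $\Sigma$ is bounded and $\mathcal S\ne\emptyset$, this is equivalent to (A4) by Lemma A.1.

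### 2.1 Minimization properties and implicit bias

**Theorem 2.2.** Let $\mathcal S\neq\emptyset$. Assume (C), or that $\mathcal S$ is the sum of a compact set and a linear subspace. Let $\beta_0\in\Omega$ and $z\in\mathcal S$.

(i) The trajectory has a limit $\beta_\infty\in\mathcal S\cup\Sigma$. Both $\mathcal L(\beta(t))$ and $D_F(z,\beta(t))$ are non-increasing.

(ii) If $\beta_0\notin\mathcal E$, then $\beta_\infty\in\mathcal S$. If moreover $\mathcal S$ is affine, $\beta_\infty$ is the unique minimizer of $D_F(\cdot,\beta_0)$ on $\mathcal S$.

(iii) If $\beta_0\notin\mathcal E$ and $\mathcal S\cap\Sigma=\emptyset$, then $T=\infty$ and $\underline G:=\inf_tG(\beta(t))>0$. The function $\mathcal L(\beta(\cdot))-\mathcal L^*$ is integrable, and

$$\mathcal L(\beta(t))-\mathcal L^*\le\frac{D_F(z,\beta_0)}{\underline G\,t}\qquad(t>0), \tag{2.1}$$

$$\{\beta_\infty\}=\operatorname*{argmin}_{y\in\mathcal S}\Big\{D_F(y,\beta_0)+\int_0^\infty G(\beta)\langle\nabla\mathcal L(\beta),y-\beta\rangle\,dt\Big\}. \tag{2.2}$$

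See Appendix C.1 for the proof.

**Remark 2.3.** Condition (A2) gives $\beta_0\notin\mathcal E$ and $b\notin\mathcal S$. The constant $C(r)$ in the rate of [17] is a lower bound for $G$ along the trajectory. Hence Theorem 2.2 contains [17, Theorems 2.5 and 2.6]. It also removes (A4) from [17, Corollary 2.7].

### 2.2 The exceptional set

Let $\Sigma=\{b\}$. When $F$ is differentiable at $b$, fix a small $\rho_0>0$ and set, for $0<\rho\le\rho_0$ and $r>0$,

$$a(\rho)=\max_{\|\nabla F(\beta)-\nabla F(b)\|=\rho}\|K(\beta)\|,\qquad m(r)=\min_{\|\beta-b\|=r}D_F(\beta,b).$$

We consider two conditions:

$$\liminf_{r\downarrow0}\frac1{\log(1/r)}\int_r^{\rho_0}a(\rho)\,d\rho=0, \tag{N}$$

$$\int_0^1\log m(r)\,dr>-\infty. \tag{L}$$

**Theorem 2.4 (Main result).** Let $\Sigma=\{b\}$ and $g=\nabla\mathcal L(b)\ne0$. Let $\pi$ be the orthogonal projection onto $g^\perp$.

(i) $\mathcal E$ contains a distinct orbit for each point of $\pi(\partial F(b))$. If $\pi(\partial F(b))$ has nonempty interior in $g^\perp$, then $\mathcal E$ has nonempty interior.

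Now suppose that $F$ is differentiable at $b$.

(ii) Under (N), $\mathcal E$ is exactly one orbit.

(iii) Under (L), for almost every $v\in\mathbb R^p$, the exceptional set of the loss $\mathcal L+\langle v,\cdot\rangle$ is exactly one orbit.

(iv) If $\mathcal L$ is invariant under translations by a nonzero subspace, then $\mathcal E$ is Lebesgue null.

Consequently, in cases (ii) and (iii), if (C) holds and the loss in question has a minimizer, **all conclusions of Theorem 2.2 hold for every $\beta_0\neq b$ outside one orbit.**

The proof is in Appendix C.2.

**Remark 2.5.** Condition (N) holds if $K$ is bounded near $b$. It holds if $F(b+\cdot)$ is positively homogeneous of degree $k>1$, because then $a(\rho)=c\rho^{1/(k-1)-1}$ is integrable. It also holds for every differentiable radial $F$ (Theorem 4.1).

Condition (L) puts no bound on the Hessian. It holds if $m(r)\ge cr^k$ near $0$, or merely $m(r)\ge\exp(-r^{-\gamma})$ with $0<\gamma<1$. Part (iv) covers every loss $\ell\circ X$ with $\ker X\neq\{0\}$.

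By (i), differentiability cannot be dropped from (ii) or (iii). By Example B.1, "almost every $v$" cannot be replaced by "every $v$".

The proof also shows that the selected minimizer is stable across the singularity.

**Corollary 2.6.** In case (ii), or for almost every $v$ in case (iii), assume (C) and that the loss has a minimizer. Then $\beta_0\mapsto\beta_\infty$ extends from $\Omega\setminus\mathcal E$ to a continuous map $\mathbb R^p\to\mathcal S$. In particular, $\beta_\infty$ has a limit as $\beta_0\to b$ outside $\mathcal E$, independent of the direction of approach.

For a general singular set we use the following condition. It holds if either $K$ or its condition number is bounded on bounded subsets of $\Omega$.

**(B)** For every bounded $A\subset\Omega$ there is $M$ such that $\lambda_{\max}(K)\le M(1+\lambda_{\min}(K))$ on $A$.

**Theorem 2.7.** Assume (B).

(i) If $\mathcal H^{p-1}(\partial F(\Sigma))=0$, then $\mathcal E$ is Lebesgue null for every loss.

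(ii) Let $\Sigma=\{b\}$, let $F$ be differentiable at $b$ and satisfy (C), and let $b\notin\mathcal S\neq\emptyset$. For bounded $A\subset\Omega$, the set

$$\{\nabla F(\beta_0):\ \beta_0\in A,\ \inf_t\|\nabla F(\beta(t))-\nabla F(b)\|<\rho\}$$

has outer measure $O(\rho^{p-1})$ as $\rho\downarrow0$.

These two results are proved in Appendices C.3 and C.4. Example B.2 shows that the dimension threshold in (i) is sharp.

### 2.3 Necessity of coercivity

**Theorem 2.8.** Let $\Sigma$ be bounded, possibly empty, and suppose that (C) fails. Then there are a loss with Lipschitz gradient and $\mathcal S\ne\emptyset$, and a point $\beta_0$ with $\mathcal L(\beta_0)<\inf_\Sigma\mathcal L$, whose trajectory is unbounded.

The proof is in Appendix C.5. Together with Theorem 2.2, it shows that for bounded $\Sigma$, condition (C) is *equivalent* to the convergence of every trajectory for every loss with a minimizer. For example, the ordinary mirror flow of $F(\beta)=\sqrt{1+\|\beta\|^2}$ can diverge on such a loss, since $\operatorname{dom}F^*$ is the closed unit ball.

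## 3 Application to fully connected linear networks

Consider gradient flow on $(W,w)\mapsto\mathcal L(Ww)$ with $W_0^\top W_0=w_0w_0^\top$. As long as $\beta=Ww\neq0$, it solves (GMF) with the functions of Example 1.1. The computation in [17, Theorem 3.1] shows this using only the conservation of $W^\top W-ww^\top$.

**Corollary 3.1.** Let $0\notin\mathcal S\ne\emptyset$. All conclusions of Theorem 2.2 hold for every $\beta_0\ne0$ outside one orbit. Moreover, for bounded $A\subset\mathbb R^p\setminus\{0\}$ and small $\rho>0$,

$$\mathcal L(\beta(t))-\mathcal L^*\le\frac{D_F(z,\beta_0)}{\rho\,t}\qquad(t>0,\ z\in\mathcal S)$$

for all $\beta_0\in A$ outside a set of measure $O(\rho^{p-1})$.

*Proof.* The function $F$ is homogeneous of degree $3/2$, its Hessian has condition number $2$, and $F^*=\frac13\|\cdot\|^3$. Thus (N), (B) and (C) hold. Apply Theorems 2.4(ii) and 2.7(ii), noting that $G=\|\nabla F\|$ and that $\nabla F^*$ is Lipschitz on bounded sets. ∎

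## 4 Application to weight normalization

We first classify radial geometries. The warping factor $G$ is arbitrary, subject to H2.

**Theorem 4.1.** Let $\Sigma=\{0\}$ and $F=f(\|\cdot\|)$. For every loss with $\nabla\mathcal L(0)\ne0$, the set $\mathcal E$ is one orbit if $f'(0^+)=0$, and has nonempty interior if $f'(0^+)>0$. Moreover, the following are equivalent.

(a) For every loss with $0\notin\mathcal S\ne\emptyset$, all trajectories converge, and almost all converge to a minimizer.

(b) For every such loss, one orbit tends to $0$, and all conclusions of Theorem 2.2 hold on the rest of $\Omega$.

(c) $f'(0^+)=0$ and $rf'(r)-f(r)\to\infty$ as $r\to\infty$.

*Proof.* The set $\partial F(0)$ is the closed ball of radius $f'(0^+)$. If this radius is positive, apply Theorem 2.4(i).

Otherwise, let $\psi=(f')^{-1}$, so that $\psi(0^+)=0$ and $\nabla F^*(\eta)=\psi(\|\eta\|)\eta/\|\eta\|$. Then $a(\rho)=\max\{\psi'(\rho),\psi(\rho)/\rho\}$, and

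$$\int_r^{\rho_0}a(\rho)\,d\rho\le\psi(\rho_0)+\int_r^{\rho_0}\frac{\psi(\rho)}\rho\,d\rho=o(\log(1/r)).$$

So (N) holds and Theorem 2.4(ii) applies.

Finally, $D_F(0,\beta)=f(0)+rf'(r)-f(r)$ with $r=\|\beta\|$. By Lemma A.1, the second condition in (c) is equivalent to (C). Theorem 2.2 now gives (c)⇒(b), and (b)⇒(a) is clear. The first assertion and Theorem 2.8 give (a)⇒(c). ∎

Weight normalization sets $\beta=h(\alpha)u$ with $u=w/\|w\|$. Let $h$ be a smooth increasing diffeomorphism from an open interval $I$ onto $(0,\infty)$. Gradient flow in $(\alpha,w)$ conserves $\|w\|=\gamma_0$. While $\alpha\in I$, the chain rule gives

$$\dot\beta=-\big[h'(\alpha)^2uu^\top+\gamma_0^{-2}h(\alpha)^2(\mathrm{Id}-uu^\top)\big]\nabla\mathcal L(\beta).$$

As in [17, Theorem 4.3], this is (GMF) with $F=f(\|\cdot\|)$, where

$$\frac{d}{d\alpha}\log f'(h(\alpha))=\frac{h(\alpha)}{\gamma_0^2h'(\alpha)},\qquad G(\beta)=\frac{\|\beta\|f'(\|\beta\|)}{\gamma_0^2}. \tag{4.1}$$

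Integrating (4.1) and applying Theorem 4.1 gives a test on $h$.

**Corollary 4.2.** Let $\nabla\mathcal L(0)\neq0$. If $\int h/h'$ diverges at the left endpoint of $I$, then $\mathcal E$ is one orbit. Otherwise $\mathcal E$ has nonempty interior.

## 5 Weight normalization: Examples

Fix $\gamma_0>0$ and any loss with $0\notin\mathcal S\ne\emptyset$.

**Exponential weight normalization.** For $h(\alpha)=e^{\alpha/\tau}$ with $\tau>0$, equation (4.1) gives $f'(r)=r^{\tau^2/\gamma_0^2}$. Condition (c) of Theorem 4.1 holds. The flow therefore converges to a minimizer, with rate (2.1), from every $\beta_0$ outside one orbit.

**Polynomial weight normalization.** For $h(\alpha)=\alpha^L$ on $(0,\infty)$, we get $f'(r)=\exp\big(r^{2/L}/(2L\gamma_0^2)\big)$. Thus $f'(0^+)=1$, and a nonempty open set of initializations is attracted to $0$. For integers $L\ge2$, the points with $\alpha=0$ are equilibria of the parameter flow and cannot be reached in finite time. On that open set, training therefore stalls at the value $\mathcal L(0)>\mathcal L^*$. For $L=1$, the parameter $\alpha$ can cross zero, and we make no claim beyond that time.

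## 6 Conclusion and Future Work

Under the conditions above, the sublevel set required in [17] can be replaced by the complement of one orbit, while coercivity cannot be weakened for general losses. Three questions remain open here. We do not know whether (L) can be dropped from Theorem 2.4(iii). When $1\le\dim\partial F(b)\le p-2$, we prove that $\mathcal E$ is null only under (B). Finally, Theorem 2.8 produces one unbounded trajectory, and we do not know whether a set of positive measure can always be obtained.

## Appendix A Preliminaries

Balls $B(x,r)$ are open, $|A|$ is outer Lebesgue measure, and $\sigma_p$ is the area of the unit sphere.

Let $U=\operatorname{int}\operatorname{dom}F^*$. Since $F$ is finite and strictly convex, the following facts hold [16, Theorems 23.5, 24.7, 25.5, 26.1, 26.3].

- $Q=\nabla F^*$ exists and is continuous on $U$.
- $\eta\in\partial F(\beta)$ if and only if $\eta\in U$ and $Q(\eta)=\beta$.
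- $Q$ is proper: preimages of compact sets are compact.

Put $Z=\partial F(\Sigma)=Q^{-1}(\Sigma)$. By H2, $Q:U\setminus Z\to\Omega$ is a $C^1$ diffeomorphism with inverse $\nabla F$ and derivative $K\circ Q$. Define

$$E_z(\eta)=F(z)+F^*(\eta)-\langle z,\eta\rangle\ge0.$$

This function vanishes exactly on $Q^{-1}(z)$, and $E_z(\nabla F(\beta))=D_F(z,\beta)$. Its sublevel sets are compact, because $F^*$ is lower semicontinuous and, $F$ being finite, superlinear.

**Lemma A.1.** Under (C), $Q$ is bounded on each sublevel set of each $E_z$, so $D_F(z,\cdot)$ is coercive. Conversely, if $\Sigma$ is bounded and $D_F(z,\cdot)$ is coercive for one $z$, then (C) holds.

*Proof.* Under (C), the sublevel sets are compact subsets of $U$. If instead $\bar\eta\in\operatorname{dom}F^*\setminus U$, approach $\bar\eta$ along a segment in $U$. On this segment $E_z$ is bounded by convexity, while $\|Q\|\to\infty$ by properness. ∎

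The *dual flow* is

$$\eta'(s)=-\nabla\mathcal L(x(s)),\qquad x(s)=Q(\eta(s)). \tag{D}$$

Its field is continuous on $U$ and locally Lipschitz on $U\setminus Z$. The substitutions $\eta=\nabla F(\beta)$ and $ds=G(\beta)\,dt$ identify the trajectory of $\beta_0$ with the maximal solution $\eta:[0,s_*)\to U\setminus Z$ starting at $\eta_0=\nabla F(\beta_0)$. Every solution of (D) in $U$ satisfies

$$\frac d{ds}E_z(\eta)=-\langle\nabla\mathcal L(x),x-z\rangle\le\mathcal L(z)-\mathcal L(x), \tag{A.1}$$

and, while $\eta\notin Z$,

$$\frac d{ds}\mathcal L(x)=-\langle\nabla\mathcal L(x),K(x)\nabla\mathcal L(x)\rangle\le0. \tag{A.2}$$

**Lemma A.2.** Let $\mathcal S\neq\emptyset$, and let $\eta$ solve (D) on $[0,\infty)$ with $x$ bounded. Then $x(s)$ converges to some $y\in\mathcal S$, and $E_y(\eta(s))\to0$.

*Proof.* By properness, $\eta$ stays in a compact subset of $U$. By (A.1), $\mathcal L(x)-\mathcal L^*$ is integrable. Hence $\eta$ has a cluster point $\bar\eta$ with $y=Q(\bar\eta)\in\mathcal S$. The function $E_y(\eta(s))$ is non-increasing, so it tends to $E_y(\bar\eta)=0$. Every cluster point of $\eta$ therefore lies in $Q^{-1}(y)$. ∎

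**Lemma A.3.** If a trajectory is bounded and $s_*<\infty$, then $\eta(s)$ converges to a point of $Z$ as $s\uparrow s_*$. Both hypotheses hold when $\beta_0\in\mathcal E$.

*Proof.* The curve $\eta$ is Lipschitz and stays in a compact subset of $U$. So it has a limit, which lies in $Z$ by maximality. If $\beta_0\in\mathcal E$, then $x$ and $\eta$ are bounded while $\eta'$ has a nonzero limit. This forces $s_*<\infty$. ∎

## Appendix B Examples

**Example B.1 (Differentiability alone does not suffice for every loss).** Write $\eta=(u,y)\in\mathbb R\times\mathbb R^{p-1}$ and $H=u^4+\|y\|^2$. Define $F$ through

$$F^*(\eta)=\tfrac12\|\eta\|^2+\tfrac23H^{3/4}.$$

The function $H^{1/2}=\|(u^2,y)\|$ is convex. Hence $F^*$ is strongly convex, $C^1$, and smooth off the origin. So $F$ is differentiable and satisfies H2 and (C) with $b=0$. Near the origin $F^*(\eta)\le C\|\eta\|^{3/2}$, which gives $F(\beta)\ge c\|\beta\|^3$ there, and (L) holds.

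For $\mathcal L(\beta)=\frac12\|\beta-e_1/4\|^2$, the dual flow is

$$u'=\tfrac14-u-2u^3H^{-1/4},\qquad y'=-(1+H^{-1/4})\,y.$$

On the open cusp $\{-\frac1{10}<u<0,\ \|y\|<u^2\}$ we have $0.25\le u'\le0.37$ and $H^{-1/4}\ge0.84/|u|$. For $y\neq0$ it follows that

$$\frac d{ds}\log\frac{\|y\|}{u^2}\le\frac{-0.84+0.74}{|u|}<0.$$

Every solution starting in the cusp thus stays in it until it reaches the origin, in finite time. Hence $\mathcal E$ has nonempty interior.

**Example B.2 (Block norms).** Split $\beta$ into blocks and let $F(\beta)=\sum_j\|\beta_{(j)}\|^k$ with $1<k<2$. Take $\Sigma$ to be the set where some block vanishes. Then $\partial F(\Sigma)=\Sigma$, and $K$ is bounded on bounded sets. If all blocks have size at least two, Theorem 2.7(i) applies.

If all blocks have size one, its conclusion fails. For $\mathcal L(\beta)=\frac12\sum_i(\beta_i-1)^2$, we have $\eta_i'\ge1$ on the negative orthant, so this open orthant lies in $\mathcal E$.

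## Appendix C Proofs

### C.1 Proof of Theorem 2.2

The monotonicity claims follow from (A.1) and (A.2).

*Boundedness.* Under (C), use (A.1) and Lemma A.1. Suppose instead that $\mathcal S$ is a compact set plus a subspace $N$, and let $P$ be the orthogonal projection onto $N$. Every nonempty sublevel set of $\mathcal L$ has recession cone $N$ [16, Theorem 8.7]. Hence $\mathcal L$ is $N$-invariant, $P\eta\equiv P\eta_0$, and $x^\perp=x-Px$ is bounded. The subgradient inequality $F(x^\perp)\ge F(x)-\langle\eta,Px\rangle$ gives

$$F(x)-\langle\eta_0,x\rangle\le F(x^\perp)-\langle\eta_0,x^\perp\rangle.$$

The right side is bounded. The left side is coercive in $x$ because $\eta_0\in U$. So $x$ is bounded.

*Convergence.* If $s_*<\infty$, Lemma A.3 gives a limit in $\Sigma$. If $s_*=\infty$, Lemma A.2 gives a limit in $\mathcal S$. This proves (i) and the first claim of (ii).

If $\mathcal S$ is affine with direction $N$, any cluster point $\bar\eta$ of $\eta$ satisfies $\bar\eta\in\partial F(\beta_\infty)$ and $\bar\eta-\eta_0\perp N$. This is the optimality condition for the strictly convex function $D_F(\cdot,\beta_0)$ on $\mathcal S$.

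*Rate.* In (iii), the closure of the trajectory is a compact subset of $\Omega$. Thus $T=\infty$ and $\underline G>0$. By (A.1),

$$\underline G\int_0^\infty(\mathcal L(\beta)-\mathcal L^*)\,dt\le D_F(z,\beta_0).$$

The integrand is non-increasing, which gives (2.1). By the equality in (A.1), the expression minimized in (2.2) equals $D_F(y,\beta_\infty)$. ∎

### C.2 Proof of Theorem 2.4

**Part (i).** Here $Z=\partial F(b)$ is compact and convex, and the field of (D) equals $-g$ on $Z$. Put $e=g/\|g\|$. For $y\in\pi Z$, let

$$\chi(y)=\max\{t:y+te\in Z\},\qquad\zeta_y=y+\chi(y)e.$$

Peano's theorem gives a solution of (D) on some interval $[-\varepsilon,0]$ with $\eta(0)=\zeta_y$ and $\nabla\mathcal L(x)\ne0$ throughout.

Suppose $\eta(s_1)\in Z$ for some $s_1<0$. The solution cannot leave $Z$ and return: on such an excursion $\mathcal L(x)$ would strictly decrease, yet equal $\mathcal L(b)$ at both ends. So it stays in $Z$ on $[s_1,0]$, and $\eta(s_1)=\zeta_y+|s_1|g$. This contradicts the definition of $\chi$. The solution therefore defines an exceptional orbit with dual endpoint $\zeta_y$. Distinct endpoints give distinct orbits.

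Now let $y$ be interior to $\pi Z$. The concave function $\chi$ is Lipschitz near $y$. In a small ball around $\zeta_y$, the field is so close to $-g$ that $\Psi(\eta)=\langle e,\eta\rangle-\chi(\pi\eta)$ decreases along solutions at rate at least $\|g\|/2$. Points with $\Psi>0$ lie outside $Z$, and points with $\Psi=0$ lie in $Z$. Every point with $\Psi>0$ that is close enough to $\zeta_y$ thus reaches $Z$ before leaving the ball. These points form a nonempty open set, and so does its image under $Q$.

**Reduction for parts (ii)–(iv).** After a translation and the subtraction of an affine function from $F$, we may assume $b=0$, $F(0)=0$ and $Z=\{0\}$. Put $\omega(\rho)=\max_{\|\eta\|\le\rho}\|Q(\eta)\|$. Decrease $\rho_0\le1$ so that $\overline{B(0,\rho_0)}\subset U$ and $\omega(\rho_0)\le1$.

For (iv), if $\mathcal L$ is $N$-invariant, the projection of $\eta$ onto $N$ is conserved. By Lemma A.3, $\nabla F(\mathcal E)\subset N^\perp$. Since $Q$ is $C^1$ off the origin, $\mathcal E$ is null.

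For (ii) and (iii), it suffices to prove:

**(U)** The solution of (D) with $\eta(0)=0$ is locally unique, both forward and backward in time.

Indeed, by Lemma A.3 and (U), any two exceptional dual trajectories coincide shortly before they arrive at $0$, up to a time shift. So they lie on one orbit. Moreover, $\mathcal E$ is a union of orbits and is nonempty by (i).

Both time directions lead to a problem of the form

$$\xi'=c+W(\xi),\qquad\xi(0)=0,\qquad s\ge0, \tag{C.1}$$

where $c=\pm g$ and $W=\pm(\nabla\mathcal L\circ Q-g)$. For some $\Lambda>0$,

$$W(0)=0,\qquad\|W(\xi)-W(\tilde\xi)\|\le\Lambda\|Q(\xi)-Q(\tilde\xi)\|\quad\text{on }B(0,\rho_0).$$

Adding $\langle v,\cdot\rangle$ to the loss changes $c$ by $\pm v$ and leaves $W$ unchanged. The next two lemmas therefore finish the proof.

**Lemma C.1.** Under (N), problem (C.1) has a locally unique solution for every $c\neq0$.

*Proof.* Write $V=c+W$. Any solution satisfies $\xi(s)=sc+o(s)$ and $\frac d{ds}\|\xi\|\to\|c\|$ as $s\downarrow0$. We can therefore use $\rho=\|\xi\|$ as a parameter. With $\xi=\rho u$,

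$$\frac{d\xi}{d\rho}=\frac{V(\xi)}{\langle u,V(\xi)\rangle}.$$

Take two solutions $\xi_i=\rho u_i$, and set $V_i=V(\xi_i)$ and $\Delta=\xi_1-\xi_2$. As $\rho\downarrow0$, we have $u_i\to c/\|c\|$ and $V_i\to c$. Hence, for small $\rho$,

$$\|d\Delta/d\rho\|\le C\big(\|V_1-V_2\|+|\langle u_1-u_2,V_1\rangle|\big).$$

Joining $\xi_1$ to $\xi_2$ by a shortest arc on the sphere of radius $\rho$ gives $\|V_1-V_2\|\le2\Lambda a(\rho)\|\Delta\|$. Since $u_1-u_2\perp u_1+u_2$,

$$|\langle u_1-u_2,V_1\rangle|=\big|\big\langle u_1-u_2,\ V_1-\tfrac{\|c\|}2(u_1+u_2)\big\rangle\big|\le o(1)\,\frac{\|\Delta\|}\rho.$$

Thus $\|d\Delta/d\rho\|\le\big(C'a(\rho)+\frac1{2\rho}\big)\|\Delta\|$ for small $\rho$. For $0<r<\rho$, Gronwall's inequality and $\|\Delta(r)\|\le2r$ give

$$\|\Delta(\rho)\|\le2\sqrt{r\rho}\,\exp\Big(C'\int_r^{\rho_0}a\Big).$$

By (N), the right side tends to $0$ along a sequence $r\downarrow0$. So $\Delta=0$. The time parameterizations also agree, since $ds/d\rho=1/\langle u,V\rangle$. ∎

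**Lemma C.2.** Under (L), problem (C.1) has a locally unique solution for almost every $c\in\mathbb R^p$.

*Proof.* We show that a solution can branch only if tubes around it carry much of the measure $\Delta F^*$, and that tubes for well-separated values of $c$ are disjoint.

*Step 1: a Dini condition.* Let $x=Q(\eta)$ and $\|x\|\ge r$, where $0<r\le1$. Convexity gives $\|\eta\|\|x\|\ge F(x)\ge\|x\|m(r)/r$, so $\|\eta\|\ge m(r)$. Thus $\omega(\rho)\ge r$ implies $\rho\ge m(r)$. By Tonelli's theorem and (L),

$$\int_0^{\rho_0}\frac{\omega(\rho)}\rho\,d\rho\le\int_0^1\log^+\frac1{m(r)}\,dr<\infty. \tag{C.2}$$

*Step 2: two estimates.* Let $\mu$ be the measure with density $\operatorname{div}Q\ge0$ on $U\setminus\{0\}$. For any ball $B\subset B(0,\rho_0)$, the mass $\mu(B)$ equals the flux of $Q$ through $\partial B$. This follows from the divergence theorem after removing a shrinking ball around $0$. In particular,

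$$\mu(B(0,r))\le\sigma_pr^{p-1}\omega(r). \tag{C.3}$$

We claim that, whenever $B(\xi,4r)\subset B(0,\rho_0)$,

$$\max_{\|\eta-\xi\|\le r}\|Q(\eta)-Q(\xi)\|\le C_p\,r^{1-p}\mu(B(\xi,4r)). \tag{C.4}$$

Let $\phi\ge0$ be $F^*$ minus its tangent plane at $\xi$, and let $A(t)$ be the mean of $\phi$ on $\partial B(\xi,t)$. Then $A$ is convex and non-decreasing, $A(0)=0$, and $A'(t)=\mu(B(\xi,t))/(\sigma_pt^{p-1})$. If $\|\eta-\xi\|\le2r$, Jensen's inequality on $B(\eta,2r)\subset B(\xi,4r)$ gives

$$\phi(\eta)\le2^pA(4r)\le2^{p+2}rA'(4r).$$

If $\|\eta-\xi\|\le r$, convexity and $\phi\ge0$ give $r\|\nabla\phi(\eta)\|\le\sup_{B(\xi,2r)}\phi$. This proves (C.4).

*Step 3: stopped tubes.* Fix $R>0$ and consider $\|c\|\le R$. Take $\tau>0$ so small that $18R\tau<\rho_0$ and $\|W\|\le R$ on $B(0,18R\tau)$. Every local solution of (C.1) then extends to $[0,\tau]$ and satisfies $\|\xi(s)\|\le2Rs$. By (C.2) and (C.3),

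$$\varepsilon(\tau):=\int_0^\tau s^{-p}\mu(B(0,18Rs))\,ds\longrightarrow0\qquad(\tau\downarrow0).$$

Choose one solution $\xi_c$ for each $c$, and fix $\delta\in(0,2R)$. For $\rho\in[\delta,2R]$ and $t\in[0,\tau]$, set

$$J_c(\rho,t)=\int_0^t(\rho s)^{-p}\,\mu\big(B(\xi_c(s),8\rho s)\big)\,ds.$$

The balls here lie in $B(0,18Rs)$, so $J_c$ is continuous by dominated convergence. Put $\kappa=1/(2\Lambda C_p)$. Let $\tau_c$ be the largest $t\le\tau$ with $\max_\rho J_c(\rho,t)\le\kappa$.

Let $\xi$ be *any* solution with parameter $\tilde c$, where $\|\tilde c\|\le R$, and put $\rho=\max\{\|\tilde c-c\|,\delta\}$. We claim that

$$\|\xi(s)-\xi_c(s)-s(\tilde c-c)\|\le\rho s/2\qquad(0\le s\le\tau_c). \tag{C.5}$$

For small $s>0$ we have $\|\xi(s)-\xi_c(s)\|<2\rho s$. As long as this bound persists, (C.4) with $r=2\rho u$ gives

$$\int_0^s\|W(\xi(u))-W(\xi_c(u))\|\,du\le\Lambda C_p\,\rho s\,J_c(\rho,s)\le\rho s/2.$$

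This yields (C.5), and hence the better bound $\|\xi(s)-\xi_c(s)\|\le\frac32\rho s$. By continuity, the bound persists up to $\tau_c$.

*Step 4: covering.* If $\tau_c=\tau$, then (C.5) with $\tilde c=c$ shows that any two solutions with parameter $c$ differ by at most $\delta\tau$ on $[0,\tau]$.

If $\tau_c<\tau$, choose $\rho_c\in[\delta,2R]$ with $J_c(\rho_c,\tau_c)=\kappa$. The Vitali covering lemma gives such points $c_j$, with $\rho_j=\rho_{c_j}$, for which the balls $B(c_j,16\rho_j)$ are disjoint and the balls $B(c_j,80\rho_j)$ cover $\{c:\tau_c<\tau\}$. For $i\ne j$ and $s\le\min\{\tau_{c_i},\tau_{c_j}\}$, (C.5) gives

$$\|\xi_{c_i}(s)-\xi_{c_j}(s)\|\ge\tfrac12s\|c_i-c_j\|\ge8s(\rho_i+\rho_j).$$

So at each time $s$, the balls $B(\xi_{c_j}(s),8\rho_js)$ with $\tau_{c_j}\ge s$ are disjoint. Therefore

$$\kappa\sum_j\rho_j^p=\sum_j\int_0^{\tau_{c_j}}s^{-p}\mu\big(B(\xi_{c_j}(s),8\rho_js)\big)\,ds\le\varepsilon(\tau).$$

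The parameters admitting two solutions that differ by more than $\delta\tau$ thus have outer measure at most $C\varepsilon(\tau)$, with $C$ independent of $\delta$ and $\tau$. These sets increase as $\delta\downarrow0$. So the same bound holds for all parameters with non-uniqueness on $[0,\tau]$.

If local uniqueness fails for $c$, then uniqueness fails on $[0,\tau]$ for every small $\tau$. Letting $\tau\downarrow0$ shows that such $c$ form a null subset of $\{\|c\|\le R\}$. Since $R$ is arbitrary, the lemma follows. ∎

### C.3 Proof of Corollary 2.6

By (U), the dual flow has a unique forward solution from every point of $U$. By (C) and (A.1), solutions starting in a compact subset of $U$ remain in a compact subset of $U$. They are therefore global. By the Arzelà–Ascoli theorem and uniqueness, they depend continuously on $\eta_0$ on bounded time intervals.

Let $y\in\mathcal S$ be the limit that Lemma A.2 gives for $\eta_0$, and let $\varepsilon>0$. By compactness of the sublevel sets, there is $c>0$ such that $E_y(\eta)\le c$ implies $\|Q(\eta)-y\|\le\varepsilon$. Choose $s$ with $E_y(\eta(s))<c$. The same inequality holds at time $s$ for nearby initial points, and it persists by (A.1). Their limits lie within $\varepsilon$ of $y$.

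The limit is thus continuous in $\eta_0$. Composing with the continuous map $\nabla F$ gives the extension. ∎

### C.4 Proof of Theorem 2.7

For $n\in\mathbb N$, let $O_n$ be the set of pairs $(s,\eta_0)$ such that

$$0\le s<\min\{s_*(\eta_0),n\},\qquad\max_{[0,s]}\|x\|<n,\qquad\int_0^s\|K(x)\|<n.$$

This set is relatively open in $[0,\infty)\times(U\setminus Z)$. For a ball $B$, let $A_n(B)$ be the open set of those $\eta_0$ for which $\eta(s)\in B$ at some $s$ with $(s,\eta_0)\in O_n$.

**Lemma C.3.** If $B$ has radius $\rho\le1$, then $|A_n(B)|\le C_n\rho^{p-1}$.

*Proof.* Let $\Lambda>0$ be both a bound and a Lipschitz constant for $\nabla\mathcal L$ on $B(0,n)$. Let $2B$ be the concentric ball of radius $2\rho$. The time-$s$ flow map is a homeomorphism from the $s$-section of $O_n$ onto an open set. Gronwall's inequality, applied backward to nearby solutions, shows that its inverse is locally $e^{\Lambda n}$-Lipschitz. Hence

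$$|\{\eta_0:(s,\eta_0)\in O_n,\ \eta(s)\in2B\}|\le e^{p\Lambda n}|2B|.$$

A solution starting in $A_n(B)\setminus2B$ spends time at least $\rho/\Lambda$ in $2B$ before it enters $B$. Integrating over $s\in[0,n]$ gives

$$(\rho/\Lambda)\,|A_n(B)\setminus2B|\le ne^{p\Lambda n}|2B|.$$

Since $|2B|=O(\rho^p)$, the claim follows. ∎

Suppose that $x$ stays in a bounded set and $\|\nabla\mathcal L(x)\|\ge c>0$ on $[0,s]$. Then (B) and (A.2) give

$$\int_0^s\|K(x)\|\le M\Big(s+\frac{\mathcal L(\beta_0)-\mathcal L(x(s))}{c^2}\Big). \tag{C.6}$$

**Part (i).** Let $\beta_0\in\mathcal E$. The closure of its trajectory is compact, and $\nabla\mathcal L$ does not vanish on it. By Lemma A.3 and (C.6), the quantities $s_*$, $\sup\|x\|$ and $\int_0^{s_*}\|K(x)\|$ are finite. Let $Y_n\subset\nabla F(\mathcal E)$ be the set where all three are less than $n$.

For any cover of $Z$ by balls $B_j$ of radii $\rho_j\le1$, we have $Y_n\subset\bigcup_jA_n(B_j)$. So $|Y_n|\le C_n\sum_j\rho_j^{p-1}$, which can be made arbitrarily small. Thus $\nabla F(\mathcal E)=\bigcup_nY_n$ is null, and so is its $C^1$ image $\mathcal E$.

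**Part (ii).** Fix $z\in\mathcal S$. The function $D_F(z,\cdot)$ is bounded on $A$. By (A.1) and Lemma A.1, all trajectories from $A$ stay in one bounded set.

Let $\gamma=(\mathcal L(b)-\mathcal L^*)/2$ and $B=B(\nabla F(b),\rho)$, with $\rho\le1$ so small that $B\subset U$ and $\mathcal L\circ Q\ge\mathcal L^*+\gamma$ on $B$. If $\eta(s)\in B$, then $\mathcal L(x)-\mathcal L^*\ge\gamma$ on $[0,s]$ by (A.2). Hence $s\le D_F(z,\beta_0)/\gamma$ by (A.1), and $\|\nabla\mathcal L(x)\|\ge\gamma/\|x-z\|$ on $[0,s]$ by convexity. By (C.6), $(s,\eta_0)\in O_n$ for some $n$ independent of $\beta_0\in A$ and of $\rho$. Apply Lemma C.3. ∎

### C.5 Proof of Theorem 2.8

We push the trajectory toward a ray with apex $z$ while keeping $D_F(z,\cdot)$ almost constant, at a level that this function never attains on the ray.

*Step 1: the ray.* Choose $\bar\eta\in\operatorname{dom}F^*\setminus U$. A supporting hyperplane gives a unit vector $d$ with $\langle\eta,d\rangle<\langle\bar\eta,d\rangle$ for all $\eta\in U$. Choose a unit vector $w\perp d$, and a point $\beta_0$ with $\langle w,\beta_0\rangle+2\le\langle w,\sigma\rangle$ for all $\sigma\in\Sigma$. Put $z=\beta_0+Rd+w$. For large $R>0$,

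$$\Delta:=D_F(z,\beta_0)-E_z(\bar\eta)=F^*(\eta_0)-F^*(\bar\eta)+\langle\bar\eta-\eta_0,z\rangle>0.$$

Fix such an $R$. For $0\le\theta<\pi$, define the closed convex sector

$$C(\theta)=\{z+r(d\cos\alpha-w\sin\alpha):\ r\ge0,\ 0\le\alpha\le\theta\}.$$

Choose $\theta_0\in(0,\pi)$ with $\beta_0\in C(\theta_0)$. This sector is at distance at least $1$ from $\Sigma$. For $y=z+rd\in C(0)$, Fenchel's inequality gives

$$D_F(z,y)\le F(z)-\langle\bar\eta,y\rangle+F^*(\bar\eta)+r\langle\bar\eta,d\rangle=D_F(z,\beta_0)-\Delta. \tag{C.7}$$

*Step 2: the losses.* We will choose $\theta_0>\theta_1>\cdots\ge0$ and weights $\varepsilon_0=1$ and $0<\varepsilon_j\le2^{-j-1}\|\beta_0-z\|^{-2}$ for $j\ge1$. For $0\le k\le\infty$, put

$$\mathcal L_k=\sum_{j\le k}\varepsilon_j\operatorname{dist}^2(\cdot,C(\theta_j)).$$

Each $\mathcal L_k$ is convex, has Lipschitz gradient, and attains its minimum $0$ at $z$. Also $\mathcal L_k(\beta_0)\le\frac12$, while $\mathcal L_k\ge1$ on $\Sigma$.

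Suppose that the theorem is false. Then every such loss has a bounded trajectory $x^k(s)$ from $\beta_0$, parameterized as in (D). By (A.2) it stays in a compact subset of $\Omega$, so it is global. For finite $k$, Lemma A.2 shows that it converges to some $y_k\in C(\theta_k)$.

The loss $\mathcal L_k$ is positively homogeneous of degree $2$ about $z$, so $\langle\nabla\mathcal L_k(x),x-z\rangle=2\mathcal L_k(x)$. By (A.1), for every $y\in C(\theta_k)$,

$$s\mapsto D_F(z,x^k(s))-2D_F(y,x^k(s))\quad\text{is non-decreasing}. \tag{C.8}$$

*Step 3: the induction.* Let $\lambda=\Delta/(2\theta_0)$. We choose the parameters, together with times $s_k$, so that

$$D_F(z,y_k)\ge D_F(z,\beta_0)-\lambda(\theta_0-\theta_k), \tag{C.9}$$

$$\|x^k(s_j)-y_j\|<1\qquad(j\le k). \tag{C.10}$$

For $k=0$, we have $x^0\equiv\beta_0$ and take $s_0=0$.

Suppose both hold at stage $k$. Then $\theta_k>0$, since otherwise (C.9) would contradict (C.7). Call $h\in(0,\theta_k]$ *admissible* if some $y\in C(\theta_k-h)$ satisfies $D_F(y,y_k)\le\lambda h/4$.

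Let $R'\ge\|y_k-z\|$. Rotating $y_k$ about $z$ by an angle of at most $h$ gives a point $y\in C(\theta_k-h)$ with $\|y-y_k\|\le R'h$. The Hessian of $F$ is bounded on the compact convex set $C(\theta_0)\cap\overline{B(z,R')}\subset\Omega$. Hence

$$D_F(y,y_k)\le M(R')\,h^2, \tag{C.11}$$

and all small $h$ are admissible. Let $h_k$ be the largest admissible number of the form $2^{-i}\theta_k$ with $i\ge0$. Let $y$ be a corresponding point, and set $\theta_{k+1}=\theta_k-h_k$.

For a large time $\bar s$,

$$D_F(z,x^k(\bar s))-2D_F(y,x^k(\bar s))>D_F(z,y_k)-\lambda h_k.$$

Solutions in $\Omega$ depend continuously on the field. So for small $\varepsilon_{k+1}$, this inequality and (C.10) remain true with $x^{k+1}$ in place of $x^k$. By (C.8),

$$D_F(z,y_{k+1})\ge D_F(z,y_k)-\lambda h_k.$$

This gives (C.9) at stage $k+1$. Choosing $s_{k+1}$ large completes (C.10).

*Step 4: the contradiction.* The gradients $\nabla\mathcal L_k$ converge locally uniformly to $\nabla\mathcal L_\infty$, with a common Lipschitz constant. Hence $x^k(s_j)\to x^\infty(s_j)$ for each $j$, and (C.10) gives $\|x^\infty(s_j)-y_j\|\le1$.

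Since $x^\infty$ is bounded, so is the sequence $(y_j)$. Then (C.11) holds with one $R'$ for all $k$, and so $h_k\ge\min\{\theta_k,c\}$ for a fixed $c>0$. It follows that $\theta_k=0$ after finitely many steps, contradicting Step 3. ∎
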